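\documentclass[11pt]{amsart}
\usepackage{amssymb,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{remark}[theo]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\pk}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\step}[1]{\par\smallskip\noindent{\it $\diamond$ \underline{#1}.}}

\begin{document}

\title[Long sojourns of fractional Brownian motion queues]{Long sojourns of fractional Brownian motion queues: fragmentation and repulsion of overloads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract:} Let $Q$ be the stationary fluid queue fed by a fractional Brownian motion with Hurst index $H\in(0,1)$. We study the event
\[
\int_0^{T(u)}\mathbb{I}(Q(t)>u)\,dt>xu
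\]
for fixed $x>0$ as $u\to\infty$, where $T(u)/u\to\infty$ and $\ln T(u)=o(u^{2-2H})$. We find its logarithmic asymptotics in terms of the cost of a single overload, and describe how it occurs, with conditional probability tending to one. For $H\ge1/2$ one busy period carries the whole sojourn. For $H<1/2$ there are thresholds $0=x_0<x_1<x_2<\cdots$ such that, for $x_{n-1}<x<x_n$, exactly $n$ busy periods share it in asymptotically equal parts. If moreover $n\ge2$, their rescaled positions converge to the minimiser of a Riesz energy, to a Riesz gas, or to independent uniform points, according as $T(u)/u^2$ tends to zero, to a positive constant, or to infinity.

\section{Introduction}

Queues with Gaussian input are standard models of congestion, and fractional Brownian motion (fBm) is the basic example of an input with memory; see \cite{Nor94,Man07}. Let $B_H(t)$, $t\in\R$, be an fBm with Hurst index $H\in(0,1)$ and covariance
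\[
R(s,t)=\tfrac12\left(|s|^{2H}+|t|^{2H}-|t-s|^{2H}\right).
\]
For a service rate $c>0$, the stationary workload is
\[
Q(t)=\sup_{s\le t}\big(B_H(t)-B_H(s)-c(t-s)\big),\quad t\in\R.
\]

Exact tail asymptotics are known for $Q(0)$ \cite{HP99}, for the supremum of $Q$ over deterministic and random windows \cite{Pit01,DKKM}, and, when $H>1/2$, for its infimum over short windows \cite{DK14}. A typical visit above a high level $u$ lasts for a time of order $v(u)=u^{2-1/H}$, which is $o(u)$. Awad and Glynn \cite{AG09} found the limit law of the sojourn on this scale for a range of $H>1/2$. For all $H$, \cite[Prop.~3.4]{DHLM} gives the limit law of the sojourn during a short or long window, divided by $v(u)$, given that $u$ is exceeded. D\c{e}bicki, Hashorva and Liu \cite{DHL} studied how a sojourn in one window affects the sojourn in a second one, when both windows lie within a time span of order $v(u)$.

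The two-window problem of \cite{DHL} prescribes where the sojourns take place. Here we prescribe only their total, and take it to be of order $u$. That is, we condition on
\begin{equation}\label{A}
\mathcal A_u=\left\{\int_0^{T(u)}\mathbb I(Q(t)>u)\,dt>xu\right\},\quad x>0.
\end{equation}
\emph{Was there one long overload, or several shorter ones? If several, how long were they, and where?}

We answer this for fixed $x$ and for windows with $T(u)/u\to\infty$ and $\ln T(u)=o(u^{2-2H})$. Theorem \ref{TH1} gives the decay rate of $\pk{\mathcal A_u}$. Together with Proposition \ref{P1}, it shows that with conditional probability tending to one:
\begin{enumerate}[(i)]
\item if $H\ge1/2$, there is exactly one overload, however large $x$ is;
\item if $H<1/2$, the number of overloads increases by one each time $x$ crosses one of infinitely many thresholds, and all overloads have asymptotically the same length.
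\end{enumerate}
In case (ii) the overloads repel each other. When there are at least two and $x$ is not a threshold, Theorem \ref{TH2} gives the limit law of their positions. The critical window length is $u^2$ for every $H<1/2$.

The closest earlier results on the time scale $u$ concern events of a prescribed shape. Most probable paths to one long busy period are studied in \cite{Nor99,MMNU}. In \cite{DEM} the workload is required to be high at two given epochs, and the lag decides whether they lie in the same busy period. In \eqref{A} the set of overload times is itself unknown, and the main work is to optimise over it. In physics, optimal paths for time integrals of the fractional Ornstein--Uhlenbeck process are studied in \cite{VM}.

We borrow three ideas. The duality in Lemma \ref{Ldual} is a version of the one used for high Gaussian minima in \cite{AMS}; see \cite{HN} for recent work on that problem. The decomposition into distant clusters follows the concentration-compactness method \cite{Lions}. Finally, splitting into equal pieces is familiar from the liquid drop model \cite{BC,FL}. There the energy of a ball is an explicit function of its mass. We have no formula for the cost of one overload, and we replace it by two bounds that touch this cost at any chosen point.

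{\it Structure of the paper}: Section \ref{s2} treats the cost of one overload. Section \ref{s3} states the limit theorems. The proofs are in Section \ref{s4}, apart from a comparison of Gaussian measures given in the Appendix.

\section{Preliminary results}\label{s2}

Write $\alpha=2H$ and $\beta=2-2H$. Let $\HH$ be the reproducing kernel Hilbert space of $R$, with norm $\|\cdot\|$. The cost of one uninterrupted overload of length $x\ge0$ is
\[
I(x)=\inf_{s>0}\,\inf\left\{\tfrac12\|f\|^2:\ f\in\HH,\ f(t)\ge1+ct\text{ for all }t\in[s,s+x]\right\}.
\]
The function $I$ is finite and nondecreasing. Since $|f(t)|\le\|f\||t|^H$,
\begin{equation}\label{Ibasic}
I(x)\ge I(0)=\min_{t>0}\frac{(1+ct)^2}{2t^{\alpha}}>0,\qquad I(x)\ge\tfrac12c^2x^{\beta}.
\end{equation}
For $x>0$ put
\[
J(x)=\min_{n\ge1}\,nI(x/n),
\]
and let $\mathscr N(x)$ be the set of integers $n$ attaining the minimum.

\begin{prop}\label{P1}
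\begin{enumerate}[(i)]
\item If $H\ge1/2$, then $\mathscr N(x)=\{1\}$ for all $x>0$. If $H=1/2$, then $I(x)=2c+c^2x/2$.
\item Let $H<1/2$. Then $I\in C^1(0,\infty)$, and $\gamma(x)=xI'(x)/I(x)$ is positive and strictly increasing. It equals $1$ at a unique point $x_*$. There are numbers $x_0=0$ and $x_n\in(nx_*,(n+1)x_*)$, $n\ge1$, such that
\[
\mathscr N(x)=\{n\}\ \text{ for }x_{n-1}<x<x_n,\qquad \mathscr N(x_n)=\{n,n+1\}.
\]
\end{enumerate}
\end{prop}

The definition of $J$ allows only equal parts. The next result shows that unequal parts are always worse.

\begin{prop}\label{P2}
Let $H<1/2$ and $x>0$. If $y_1,\dots,y_m\ge0$ and $\sum_iy_i\ge x$, then $\sum_iI(y_i)\ge J(x)$. Equality holds if and only if $m\in\mathscr N(x)$ and $y_1=\dots=y_m=x/m$.
\end{prop}

\section{Main results}\label{s3}

A \emph{busy period} is a connected component of $\{t:Q(t)>0\}$. An \emph{overload} is a nonempty intersection of a busy period with $\{t\in[0,T(u)]:Q(t)>u\}$. By continuity of $Q$ there are finitely many overloads. We list them chronologically as $O_1,\dots,O_{n_u}$, put $\tau_i=\inf O_i$, and write $|\cdot|$ for Lebesgue measure. We assume
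\medskip

\noindent{\bf (T)} $\quad T(u)/u\to\infty$ and $\ln T(u)=o(u^{2-2H})$ as $u\to\infty$.
\medskip

{\it Number and length of the overloads.} For $\eta>0$ let $\mathcal G_u(\eta)$ be the event that $n_u\in\mathscr N(x)$,
\[
\frac{x}{n_u}-\eta\le\frac{|O_i|}{u}\le\frac{\operatorname{diam}O_i}{u}\le\frac{x}{n_u}+\eta\quad(i\le n_u),\qquad\frac{\tau_{i+1}-\tau_i}{u}\ge\frac1\eta\quad(i<n_u).
\]
On this event the overloads are close to intervals of a common length and lie far apart.

\begin{theo}\label{TH1}
Let $H\in(0,1)$ and $x>0$. If {\bf (T)} holds, then
\[
\lim_{u\to\infty}\frac{\ln\pk{\mathcal A_u}}{u^{2-2H}}=-J(x),
\]
and for every $\eta>0$
\[
\limsup_{u\to\infty}\frac{\ln\pk{\mathcal G_u(\eta)^c\mid\mathcal A_u}}{u^{2-2H}}<0.
\]
\end{theo}

\begin{remark}
Let $H<1/2$.
\begin{enumerate}[(i)]
\item As $x\to\infty$, the length $x/n$, $n\in\mathscr N(x)$, tends to $x_*$, and $J(x)\sim xI(x_*)/x_*$. By \eqref{Ibasic}, the cost of a single overload grows faster than linearly.
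\item The left and right derivatives of $J$ at $x_n$ are $\gamma(x_n/n)J(x_n)/x_n$ and $\gamma(x_n/(n+1))J(x_n)/x_n$. Hence $J$ has a corner at every threshold. At $x=x_n$ the theorem does not decide between $n$ and $n+1$ overloads.
\end{enumerate}
\end{remark}

{\it Positions of the overloads.} Let $H<1/2$, $n\ge2$ and $x_{n-1}<x<x_n$. All widely separated configurations have the same decay rate, so the positions are determined by lower order terms. On $\Sigma_n=\{\mathbf t:0\le t_1\le\dots\le t_n\le1\}$ consider the Riesz energy
\[
\mathcal E(\mathbf t)=\sum_{i<j}|t_j-t_i|^{-(2-2H)}\in(0,\infty].
\]
A minimiser has $t_1=0$ and $t_n=1$, and $\mathcal E$ is strictly convex in the gaps $t_{i+1}-t_i$. So there is a unique minimiser $\mathbf t^*$. Put
\begin{equation}\label{const}
\ell=\frac xn,\qquad\kappa=\frac{2HI(\ell)+\ell I'(\ell)}{c},\qquad\mathcal C=H(1-2H)\kappa^2.
\end{equation}

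\begin{theo}\label{TH2}
Let $H<1/2$, $n\ge2$ and $x_{n-1}<x<x_n$. Suppose that {\bf (T)} holds and that $T(u)/u^2\to\mathscr T\in[0,\infty]$. Conditionally on $\mathcal A_u$, the vector $(\tau_1,\dots,\tau_n)/T(u)$ converges in distribution, as $u\to\infty$,
\begin{enumerate}[(i)]
\item to $\mathbf t^*$, if $\mathscr T=0$;
\item to the law on $\Sigma_n$ with density proportional to $\exp\big(-\mathcal C\,\mathscr T^{2H-2}\mathcal E(\mathbf t)\big)$, if $0<\mathscr T<\infty$;
\item to the uniform law on $\Sigma_n$, if $\mathscr T=\infty$.
\end{enumerate}
\end{theo}

The vector may be defined arbitrarily on $\{n_u\ne n\}$, whose conditional probability tends to zero.

\begin{remark}
For example, let $H<1/2$, $x_2<x<x_3$ and $T(u)=u^{3/2}$. In the limit there are three overloads: one at each end of the window and one in its middle.
\end{remark}

\section{Proofs}\label{s4}

\subsection{Notation and duality}
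By the spectral representation of fBm, $\HH$ is the homogeneous Sobolev space of order $H+1/2$, normalised by $f(0)=0$; see \cite{LSSW} and \cite[Sec.~3]{DPV}. We use two standard consequences.
\begin{enumerate}
\item[(H1)] Every compactly supported $C^2$ function with $f(0)=0$ lies in $\HH$, and $\|f\|^2\le C\int(f^2+f''^2)$.
\item[(H2)] If $H<1/2$, then $\HH$ consists of the continuous $f$ with $f(0)=0$ for which $\iint(f(t)-f(s))^2|t-s|^{-2-2H}ds\,dt$ is finite. This integral is a constant multiple of $\|f\|^2$.
\end{enumerate}
For $s<t<s'<t'$ we have
\begin{equation}\label{cov}
\operatorname{Cov}\big(B_H(t)-B_H(s),B_H(t')-B_H(s')\big)=H(2H-1)\int_s^t\!\!\int_{s'}^{t'}(w-v)^{-\beta}dw\,dv.
\end{equation}

For a continuous $f$ put
\[
q_f(t)=\sup_{s\le t}\big(f(t)-f(s)-c(t-s)\big),\qquad E(f)=\{t:q_f(t)\ge1\},
\]
and let $q_f^K(t)$ be the same supremum over $s\in[t-K,t]$. The shifts $\theta_af=f(a+\cdot)-f(a)$ are isometries of $\HH$. The dilations $f^{(\rho)}=\rho f(\cdot/\rho)$ satisfy
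\begin{equation}\label{scale}
\|f^{(\rho)}\|^2=\rho^\beta\|f\|^2,\qquad q_{f^{(\rho)}}=\rho\,q_f(\cdot/\rho).
\end{equation}

Let $f\in\HH$. Since $|f(t)-f(s)|\le\|f\||t-s|^H$, we have $q_f=q_f^K$ for large $K$. Also $\theta_af\to0$ locally uniformly as $|a|\to\infty$: this holds for $f=R(\cdot,t)$ and extends by density. Hence $E(f)$ is compact and meets finitely many busy periods of $q_f$. On a busy period starting at $a$ we have $q_f(t)=f(t)-f(a)-c(t-a)$.

Let $\mathcal D$ be a nonempty compact subset of $\{(a,t):a<t\}$. Call $f\in\HH$ \emph{feasible} for $\mathcal D$ if $f(t)-f(a)\ge1+c(t-a)$ on $\mathcal D$. Feasible functions exist by (H1). For a probability measure $\nu$ on $\mathcal D$ put
\[
g_\nu=\int\big(R(\cdot,t)-R(\cdot,a)\big)d\nu,\quad r(\nu)=\int(t-a)\,d\nu,\quad V(\nu)=\|g_\nu\|^2,\quad h_\nu=\frac{1+cr(\nu)}{V(\nu)}\,g_\nu.
\]
A measure on $(0,\infty)$ is identified with one on $\{0\}\times(0,\infty)$. In that case
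\begin{equation}\label{V}
V(\nu)=\int t^\alpha\nu(dt)-\frac12\iint|t-t'|^\alpha\nu(dt)\nu(dt').
\end{equation}

\begin{lem}\label{Ldual}
If $f$ is feasible for $\mathcal D$, then $\langle f,h_\nu\rangle\ge\|h_\nu\|^2$ for every $\nu$. Moreover,
\[
\min_{f\text{ feasible}}\tfrac12\|f\|^2=\max_\nu\tfrac12\|h_\nu\|^2=\max_\nu\frac{(1+cr(\nu))^2}{2V(\nu)},
\]
and the minimiser equals $h_\nu$ for every maximiser $\nu$.
\end{lem}

\begin{proof}
Integrating the constraints gives $\langle f,g_\nu\rangle\ge1+cr(\nu)$. So $g_\nu\neq0$, the first claim holds, and $\|f\|^2\ge\|h_\nu\|^2+\|f-h_\nu\|^2$. It remains to find $\nu$ with $h_\nu$ feasible. The elements $g_\nu/(1+cr(\nu))$ form a compact convex set, namely the closed convex hull of those given by point masses. Its element $g$ of least norm satisfies $\langle g,\tilde g\rangle\ge\|g\|^2$ for all $\tilde g$ in the set. Thus $g/\|g\|^2$ is feasible, and it has the form $h_\nu$.
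\end{proof}

Finally, for $v\ne a,t$,
\begin{equation}\label{der}
\frac{\partial}{\partial v}\big(R(v,t)-R(v,a)\big)=H\left(\operatorname{sgn}(v-a)|v-a|^{\alpha-1}-\operatorname{sgn}(v-t)|v-t|^{\alpha-1}\right).
\end{equation}

\subsection{Proof of Proposition \ref{P1}}
If $H>1/2$, then \eqref{scale} gives $I(x)\le n^\beta I(x/n)<nI(x/n)$ for $n\ge2$.

If $H=1/2$, then $\|f\|^2=\int f'^2$. Suppose that $a<\sigma\le b$ and that $f(t)-f(a)\ge1+c(t-a)$ for $t=\sigma,b$. With $p=f'-c$, and using $p^2+c^2\ge2cp$ on $[a,\sigma]$, we get
\begin{equation}\label{BM}
\frac12\int_a^bf'^2=c\int_a^bp+\frac12\int_a^b(p^2+c^2)\ge2c+\frac{c^2}2(b-\sigma).
\end{equation}
The path with slope $2c$ on $[0,1/c]$, slope $c$ on $[1/c,1/c+x]$ and slope $0$ elsewhere attains this bound. This proves (i). From now on $H<1/2$, so $0<\alpha<1<\beta$.

\step{A saddle point} For $x,s>0$ and a probability measure $\mu$ on $[0,1]$ with mean $\bar\mu$, put
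\[
V_\mu(s,x)=\int(s+xt)^\alpha\mu(dt)-\frac{x^\alpha}2\iint|t-t'|^\alpha\mu(dt)\mu(dt'),\qquad F_x(s,\mu)=\frac{(1+c(s+x\bar\mu))^2}{2V_\mu(s,x)}.
\]
By Lemma \ref{Ldual}, $I(x)=\inf_s\max_\mu F_x(s,\mu)$. The infimum is attained, because $F_x(s,\delta_0)\to\infty$ as $s\to0$ and as $s\to\infty$.

The function $\sqrt{V_\mu(s,x)}$ is convex in $\mu$, being a norm, and strictly concave in $s$. Hence the continuous function $F_x$ is quasi-concave in $\mu$, and quasi-convex in $s$ with at most one minimiser. Since $\mu$ ranges over a weakly compact convex set, Sion's minimax theorem \cite{Sion} allows us to exchange $\inf$ and $\max$. So there are $s_x>0$ and $\mu_x$ with
\begin{equation}\label{saddle}
F_x(s_x,\mu)\le F_x(s_x,\mu_x)=I(x)<F_x(s,\mu_x)\quad\text{for all }\mu\text{ and all }s\ne s_x.
\end{equation}
Let $\nu_x$ be the image of $\mu_x$ under $t\mapsto s_x+xt$, and set
\begin{equation}\label{phi}
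r_x=r(\nu_x),\qquad w_x=\frac{2I(x)}{1+cr_x},\qquad\varphi_x=h_{\nu_x}=w_x\int R(\cdot,t)\,\nu_x(dt).
\end{equation}
By Lemma \ref{Ldual}, $\varphi_x(t)\ge1+ct$ on $[s_x,s_x+x]$ and $\frac12\|\varphi_x\|^2=I(x)$.

The measure $\nu_x$ is not a point mass $\delta_{t_0}$. Otherwise $\varphi_x(t)=1+ct_0-\frac12w_x|t-t_0|^\alpha+O(|t-t_0|)$, which violates the constraint near $t_0$.

Fix $x>0$ and put $\gamma_0=2cr_x/(1+cr_x)-\alpha$. Then $\gamma_0<\beta$ and $w_x=(\beta-\gamma_0)I(x)$.

\step{A lower bound touching $I$ at $x$} Let $\mu=\mu_x$. For $s,y>0$ and $r=s+y\bar\mu$ we have $V_\mu(s,y)=r^\alpha\psi((y/r)^\alpha)$, where
\[
\psi(z)=\int\big(1+z^{1/\alpha}(t-\bar\mu)\big)^\alpha\mu(dt)-\frac z2\iint|t-t'|^\alpha\mu(dt)\mu(dt'),\qquad z^{1/\alpha}\bar\mu<1.
\]
The map $v\mapsto\int(1+v(t-\bar\mu))^\alpha\mu(dt)$ is concave with zero derivative at $0$, hence nonincreasing for $v\ge0$. Since $z^{1/\alpha}$ is convex, $\psi$ is concave. Since $\mu$ is not a point mass, $\psi'<0$. So the tangent to $\psi$ at $(x/r_x)^\alpha$ is $a-bz$ with $a,b>0$, and $V_\mu(s,y)\le ar^\alpha-by^\alpha$. Therefore
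\[
I(y)\ge\inf_sF_y(s,\mu)\ge\underline I(y):=\inf_{r:\,ar^\alpha>by^\alpha}\frac{(1+cr)^2}{2(ar^\alpha-by^\alpha)}.
\]
In logarithmic variables, $\ln\underline I(e^\chi)=\inf_v\{P(v)+G(\chi-v)\}$ with
\[
P(v)=2\ln(1+ce^v)-\alpha v,\qquad G(z)=-\ln(2a-2be^{\alpha z}).
\]
Here $G'>0$, and both functions are strictly convex:
\[
P''=\tfrac12(P'+\alpha)(\beta-P')>0,\qquad G''=G'(G'+\alpha)>0.
\]
For $\chi=\ln x$, the point $v=\ln r_x$ is critical by \eqref{saddle} and tangency, so it is the minimiser. Thus $\underline I(x)=I(x)$, and $P'=G'=\gamma_0>0$ at that point. By the implicit function theorem, $\underline I$ is smooth near $x$. The first two derivatives of $\ln\underline I(e^\chi)$ at $\ln x$ are $\gamma_0$ and
\begin{equation}\label{logconv}
\frac{P''G''}{P''+G''}=\frac{\gamma_0(\gamma_0+\alpha)(\beta-\gamma_0)}{\beta+\gamma_0}>0.
\end{equation}
Adding $\gamma_0^2-\gamma_0$ gives
\begin{equation}\label{conv}
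\frac{x^2\underline I''(x)}{\underline I(x)}=\frac{(1-\alpha)\,\gamma_0\,(3\gamma_0-\beta)}{\beta+\gamma_0}.
\end{equation}

\step{An upper bound touching $I$ at $x$} Let $g=\min(\varphi_x,1)$, so that $g=1$ on $[s_x,s_x+x]$. For all $s,t$,
\[
(g(t)-g(s))^2\le(g(t)-g(s))(\varphi_x(t)-\varphi_x(s)).
\]
By (H2) and \eqref{phi}, $g\in\HH$ and $\|g\|^2\le\langle g,\varphi_x\rangle=w_x$. For $\rho>0$ let $f=\varphi_x+(\rho^{-1}-1)g$. Then $\|f\|^2\le2I(x)+w_x(\rho^{-2}-1)$, and $f^{(\rho)}(t)\ge1+ct$ on $[\rho s_x,\rho s_x+\rho x]$. By \eqref{scale},
\begin{equation}\label{major}
I(\rho x)\le I(x)\left(\frac{\alpha+\gamma_0}2\,\rho^\beta+\frac{\beta-\gamma_0}2\,\rho^{-\alpha}\right),\quad\rho>0.
\end{equation}
At $\rho=1$ the bracket equals $1$ and has derivative $\gamma_0$.

\step{Conclusion} The two bounds show that $I$ is differentiable at $x$, with
\begin{equation}\label{gamma}
\gamma(x)=\gamma_0=\frac{2cr_x}{1+cr_x}-\alpha\in(0,\beta).
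\end{equation}
In particular $I$ is strictly increasing.

A continuous function on an interval is strictly convex if at each interior point it is touched from below by a function with positive second derivative. Indeed, after subtracting an affine function it cannot have an interior maximum. By \eqref{logconv}, $\ln I(e^\chi)$ is therefore strictly convex, so $\gamma$ is continuous and strictly increasing. By \eqref{conv},
\begin{equation}\label{third}
I\text{ is strictly convex on }[y,\infty)\text{ whenever }\gamma(y)\ge\beta/3.
\end{equation}
By \eqref{Ibasic}, $I(x)/x\to\infty$ at both $0$ and $\infty$. So $I(x)/x$ has a unique minimiser $x_*$, characterised by $\gamma(x_*)=1$. The ratio
\[
\frac{nI(x/n)}{(n+1)I(x/(n+1))}
\]
is strictly increasing in $x$, because $\gamma(x/n)>\gamma(x/(n+1))$. It is less than $1$ at $nx_*$ and greater than $1$ at $(n+1)x_*$. Let $x_n$ be the point where it equals $1$. The description of $\mathscr N(x)$ follows. \hfill$\Box$

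\subsection{Proof of Proposition \ref{P2}}
The function $I$ is lower semicontinuous on $[0,\infty)$. By \eqref{Ibasic}, the minimum of $\sum_iI(y_i)$ over all $m$ and all $y_i\ge0$ with $\sum_iy_i\ge x$ is attained. A minimiser has $\sum_iy_i=x$ and no zero part. It suffices to show that its parts are equal.

Suppose that $y<z$ are two of its parts. Then $I'(y)=I'(z)$, so $\gamma(y)<\beta/3$ by \eqref{third}. Put $t=y/z\in(0,1)$ and $k=\gamma(z)/\gamma(y)>1$. The identity $I'(y)=I'(z)$ reads $I(y)=tkI(z)$.

Let $U(\rho)$ be the bracket in \eqref{major} for $x=z$. Since $\frac32\gamma(z)<k\beta/2\le k-\alpha/2$ and $2^\alpha\ge1+\alpha/2$,
\[
U(2)=2^{-\alpha}\left(1+\tfrac32\alpha+\tfrac32\gamma(z)\right)<2^{-\alpha}(1+k+\alpha)\le1+k.
\]
The function $U$ is convex and $U(1)=1$. Hence
\[
I(y+z)\le I(z)U(1+t)<I(z)(1+tk)=I(z)+I(y).
\]
Merging the two parts lowers the sum, a contradiction. \hfill$\Box$

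\subsection{Proof of Theorem \ref{TH1}}\label{ss1}
We first solve the deterministic problem. Call a family $(f_1,\dots,f_m)\in\HH^m$, $m\ge1$, \emph{admissible} if every $E(f_i)$ is nonempty and $\sum_i|E(f_i)|\ge x$. Let $\Lambda$ be the infimum of $\frac12\sum_i\|f_i\|^2$ over admissible families. Clearly $\Lambda\le J(x)$. An admissible family attaining $\Lambda$ is called \emph{optimal}.

\begin{lem}\label{Lre}
Let $H<1/2$.
\begin{enumerate}[(i)]
\item $E(\varphi_y)=[s_y,s_y+y]$ for every $y>0$.
\item Let $f\in\HH$ with $E(f)\neq\emptyset$, and let $E_1,\dots,E_k$ be the nonempty intersections of $E(f)$ with the busy periods of $q_f$. Then $\frac12\|f\|^2\ge\sum_jI(|E_j|)$. If equality holds and $y=|E(f)|>0$, then $k=1$ and $f$ is a shift of $\varphi_y$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) By \eqref{saddle}, $\partial_sF_y(s_y,\mu_y)=0$, that is, $Hw_y\int t^{\alpha-1}\nu_y(dt)=c$. Then \eqref{der} gives $\varphi_y'<0$ on $(-\infty,0)\cup(s_y+y,\infty)$ and $\varphi_y'>2c$ on $(0,s_y)$. So $E(\varphi_y)$ is an interval containing $[s_y,s_y+y]$, on which $\varphi_y(t)\ge1+ct$. It cannot be longer than $y$, because $I$ is strictly increasing.

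(ii) Let $E\subset(0,\infty)$ be nonempty and compact, with $|E|=z$. We claim that some probability measure $\nu$ on $E$ satisfies
\begin{equation}\label{claim}
\tfrac12\|h_\nu\|^2\ge I(z),\quad\text{and if $z>0$, equality forces }h_\nu=\varphi_z.
\end{equation}
For $z=0$ take a point mass. For $z>0$ let $\nu$ be the image of $\mu_z$ under
\[
\phi(t)=\min\{v\in E:|E\cap[0,v]|\ge zt\},\quad t\in[0,1].
\]
Since $|E\cap[0,\phi(t)]|=zt$, the function $\phi(t)-zt$ is positive and nondecreasing. Let $s$ be its $\mu_z$-mean and put $d(t)=\phi(t)-zt-s$. By concavity, and then by Chebyshev's inequality for monotone functions,
\[
\int\phi^\alpha d\mu_z-\int(s+zt)^\alpha\mu_z(dt)\le\alpha\int(s+zt)^{\alpha-1}d(t)\,\mu_z(dt)\le0.
\]
The first inequality is strict unless $d=0$ $\mu_z$-a.e. Also $|\phi(t)-\phi(t')|\ge z|t-t'|$. By \eqref{V}, $V(\nu)\le V_{\mu_z}(s,z)$, while $r(\nu)=s+z\bar\mu_z$. Hence $\frac12\|h_\nu\|^2\ge F_z(s,\mu_z)\ge I(z)$. By \eqref{saddle}, equality forces $s=s_z$ and $d=0$ $\mu_z$-a.e., that is, $\nu=\nu_z$. This proves \eqref{claim}.

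Let $a_j$ be the start of the busy period containing $E_j$. Apply \eqref{claim} to $E_j-a_j$ and translate the measure to $\{a_j\}\times E_j$. Call the corresponding element $h_j$. Then $\langle f,h_j\rangle\ge\|h_j\|^2\ge2I(|E_j|)$ by Lemma \ref{Ldual}, and $\langle h_i,h_j\rangle<0$ for $i\ne j$ by \eqref{cov}. With $h=\sum_jh_j$,
\[
\|f\|^2=\|f-h\|^2+2\langle f,h\rangle-\|h\|^2\ge\|f-h\|^2+\sum_j\|h_j\|^2-2\sum_{i<j}\langle h_i,h_j\rangle.
\]
Both assertions follow.
\end{proof}

\begin{lem}\label{Lopt}
Let $H\in(0,1)$ and suppose that $(f_1,\dots,f_m)$ is optimal. Then $\Lambda=J(x)$, $m\in\mathscr N(x)$, and each $E(f_i)$ is an interval of length $x/m$. If $H<1/2$, each $f_i$ is a shift of $\varphi_{x/m}$.
\end{lem}

\begin{proof}
For $H<1/2$, apply Lemma \ref{Lre}(ii) to each $f_i$, and Proposition \ref{P2} to all the resulting lengths. Since $\Lambda\le J(x)$, equality holds throughout, which gives the claim. For $H=1/2$, apply \eqref{BM} to each busy period meeting $E(f_i)$, with $\sigma$ and $b$ the first and last points of $E(f_i)$ in it.

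Let $H>1/2$, so $\beta<1$. Put $y_i=|E(f_i)|$ and choose $i$ with $y_i>0$ minimising $\|f_i\|^2/y_i$. If $y_i<x$, the dilation of $f_i$ by $x/y_i$ is admissible by itself. Its squared norm is less than $x\|f_i\|^2/y_i\le\sum_j\|f_j\|^2$, which is impossible. So $y_i\ge x$, and hence $m=1$. Write $f=f_1$ and $E=E(f)$.

Let $a(t)$ be the start of the busy period containing $t$, and $\mathcal D=\{(a(t),t):t\in E\}$. Every function feasible for $\mathcal D$ is admissible. So $f$ is the minimiser in Lemma \ref{Ldual}, and $f=h_\nu$ for every maximiser $\nu$. Since $1<\alpha<2$, the function \eqref{der} is continuous in $v$, increasing on $(-\infty,a]$, concave on $[a,t]$ and strictly decreasing on $[t,\infty)$. In particular $f\in C^1$.

Suppose that $E$ is not an interval. Choose a bounded component $(b,b')$ of its complement as follows.
\begin{enumerate}[(a)]
\item If $E$ meets several busy periods, choose it with $a(b)\ne a(b')$.
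\item Otherwise choose any, and shift $f$ so that $a(t)\equiv0$.
\end{enumerate}
Split $E$ into $E_-=E\cap(-\infty,b]$ and $E_+=E\cap[b',\infty)$, and split $\mathcal D$ into $\mathcal D_\pm$ accordingly.

The function $q_f$ rises, falls and rises again. So there are $a(b)<v_1<b<v_2<v_3<b'$ with $f'(v_2)<c<\min(f'(v_1),f'(v_3))$, and in case (a) we may take $v_2<a(b')$. If $\nu(\mathcal D_+)=0$, then $f'$ decreases on $[b,\infty)$. If $\nu(\mathcal D_-)=0$, then $f'$ increases on $(-\infty,a(b')]$ in case (a), and is concave on $[0,b']$ in case (b). Each of these is impossible. Thus every maximiser charges both $\mathcal D_-$ and $\mathcal D_+$. In case (b) the maximiser is unique, because by (H1) $h_\nu$ determines $\nu$. In that case put $p=\nu(E_+)$.

For small $d\ge0$ deform $\mathcal D$ into a set $\mathcal D^d$. In case (a), translate $\mathcal D_+$ by $(-d,-d)$. In case (b), translate $E_-$ by $pd$ and $E_+$ by $-(1-p)d$. For any probability measure $\nu$ on $\mathcal D$, let $F(\nu,d)$ be the value of $(1+cr)^2/(2V)$ at its image on $\mathcal D^d$. Both $F$ and $\partial_dF$ are jointly continuous. Functions feasible for $\mathcal D^d$ are admissible, so a maximiser $\nu^d$ of $F(\cdot,d)$ satisfies
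\[
F(\nu^d,d)\ge\Lambda\ge F(\nu^d,0).
\]
By the mean value theorem, a weak limit point $\nu$ of $\nu^d$ as $d\downarrow0$ maximises $F(\cdot,0)$ and satisfies $\partial_dF(\nu,0)\ge0$.

For this $\nu$ the deformation leaves $r$ unchanged. In case (a), $\partial_dV>0$ at $d=0$ by \eqref{cov}. In case (b), \eqref{V} gives
\[
\partial_dV\big|_{d=0}=\alpha\int_{E_-}\int_{E_+}\left(t^{\alpha-1}+(t'-t)^{\alpha-1}-t'^{\,\alpha-1}\right)\nu(dt')\nu(dt)>0.
\]
In both cases $\partial_dF(\nu,0)<0$, a contradiction. So $E$ is an interval, and we may assume $a(t)\equiv0$.

Suppose that $|E|>x$, and take a closed interval $E'$ of length $x$ in the interior of $E$. Then $f$ is also the minimiser for $\{0\}\times E'$, so $f=h_\nu$ with $\nu$ on $E'$. Since $\int(h_\nu(t)-1-ct)\nu(dt)=0$, the largest point $b$ of the support of $\nu$ satisfies $f(b)=1+cb$. As $b$ is interior to $E$, $f'(b)=c$. But $f'$ decreases strictly after $b$, so $f(t)<1+ct$ for $t>b$, a contradiction. Hence $|E|=x$ and $\Lambda\ge I(x)=J(x)$.
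\end{proof}

We turn to the probabilistic part. Put
\[
\lambda=u^\beta,\qquad N=T(u)/u,\qquad X(t)=B_H(ut)/u.
\]
Then $X$ has the law of $\lambda^{-1/2}B_H$, $Q(ut)=uq_X(t)$, $N\to\infty$ and $\ln N=o(\lambda)$. Call events $\mathcal B_u$ \emph{negligible} if $\limsup\lambda^{-1}\ln\pk{\mathcal B_u}<-\Lambda$.

Give $C(\R)$ the topology of locally uniform convergence. We use the following fact.
\medskip

\noindent{\bf (LDP)} If $a_1(u)<\dots<a_m(u)$ and $a_{i+1}-a_i\to\infty$, then $Y=(\theta_{a_i}X)_{i\le m}$ satisfies the large deviation principle in $C(\R)^m$ with speed $\lambda$ and good rate function $\frac12\sum_i\|f_i\|^2$, infinite outside $\HH^m$.
\medskip

Indeed, by \eqref{cov} the covariances of $\sqrt\lambda\,Y$ converge to those of $m$ independent fBm's. The G\"artner--Ellis and Dawson--G\"artner theorems give the principle for pointwise convergence. Each coordinate has the law of $\lambda^{-1/2}B_H$, so $Y$ is exponentially tight, which strengthens the topology. See \cite[Thms 2.3.6, 4.6.1, Cor.~4.2.6]{DZ}.

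\step{Lower bound} Let $(f_i)_{i\le m}$ be admissible, $\rho>1$ and $a_i=iN/(m+1)$. For large $K$, the open set
\[
\{(g_i):q^K_{g_i}>1\text{ on }\rho E(f_i),\ i\le m\}
\]
contains $(f_i^{(\rho)})$. For large $u$, if $Y$ lies in this set then $\mathcal A_u$ occurs. Apply {\bf (LDP)}, let $\rho\downarrow1$ and optimise over $(f_i)$. This gives
\begin{equation}\label{lower}
\liminf_{u\to\infty}\lambda^{-1}\ln\pk{\mathcal A_u}\ge-\Lambda.
\end{equation}

\step{Localisation} The field $(B_H(t)-B_H(s))/(t-s)$, $t\in[k,k+1]$, $s\le t-K$, is a.s.\ bounded and has variance at most $K^{-\beta}$. The law of its supremum does not depend on $k$. By the Borell--TIS inequality, for large $u$,
\[
\pk{q_X\ne q_X^K\text{ somewhere on }[0,N]}\le(N+1)e^{-\lambda c^2K^\beta/3}.
\]
Fix any integer $K$ large enough to make this event negligible.

Call an integer $k\in[0,N]$ \emph{active} if $\max_{[k,k+1]}q_X^K\ge1$. If $k_1<\dots<k_j$ are active and at least $K+2$ apart, then
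\[
\sup\sum_{i\le j}\big(X(t_i)-X(s_i)\big)\ge j,
\]
where the supremum is over $k_i-K\le s_i\le t_i\le k_i+1$. With $B_H$ in place of $X$, the supremum has mean at most $C_Kj$. By \eqref{cov}, each sum then has variance at most
\[
W_j=C_K\sum_{i,l\le j}(1+|i-l|)^{-\beta}=o(j^2).
\]
By Borell--TIS, the probability that such $k_1,\dots,k_j$ exist is at most $(N+1)^je^{-\lambda j^2/(3W_j)}$ for large $u$. Hence there is a constant $M$ such that the event
\[
\mathcal L_u=\{q_X=q_X^K\text{ on }[0,N],\text{ and at most }M\text{ integers are active}\}
\]
has negligible complement. On $\mathcal L_u$, the function $q_X$ has a zero in $[t-K,t]$ for each $t\in[0,N]$, namely a point attaining the supremum in $q_X(t)$.

\step{Upper bound} Let $\mathcal B_u\subset\mathcal A_u\cap\mathcal L_u$. On $\mathcal B_u$ the set of active integers is nonempty and takes $e^{o(\lambda)}$ values. To bound $\limsup\lambda^{-1}\ln\pk{\mathcal B_u}$, we may therefore pass to a sequence attaining it, and intersect $\mathcal B_u$ with the event that the active set equals a deterministic set $Z(u)$. Along a further subsequence,
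\[
Z(u)=\bigcup_{i\le m}(a_i(u)+Z_i),\qquad a_{i+1}-a_i\to\infty,
\]
with $m$ and the nonempty finite sets $Z_i$ fixed. Put $C_i=Z_i+[0,1]$ and $E_i(g)=\{t\in C_i:q^K_g(t)\ge1\}$. On the event considered,
\[
\{t\in[0,N]:q_X(t)>1\}=\bigcup_{i\le m}(a_i+S_i),\qquad S_i\subset\{t\in C_i:q^K_{Y_i}(t)>1\},
\]
and $\sum_i|S_i|>x$. So $Y$ belongs to
\[
\mathcal F=\Big\{(g_i):E_i(g_i)\ne\emptyset\text{ for all }i,\ \sum_i|E_i(g_i)|\ge x\Big\}.
\]
This set is closed, because $g\mapsto q_g^K$ is continuous and $|E_i(g)|$ is upper semicontinuous. Its elements in $\HH^m$ are admissible.

Take $\mathcal B_u=\mathcal A_u\cap\mathcal L_u$. Then {\bf (LDP)} and \eqref{lower} show that $\lambda^{-1}\ln\pk{\mathcal A_u}\to-\Lambda$, and that the rate function has infimum $\Lambda$ on $\mathcal F$. A good rate function attains a finite infimum on a closed set, so an optimal family exists. By Lemma \ref{Lopt}, $\Lambda=J(x)$.

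\step{Concentration} Now take $\mathcal B_u=(\mathcal A_u\cap\mathcal L_u)\setminus\mathcal G_u(\eta)$, with its subsequence and its set $\mathcal F$. Let $(f_i)\in\mathcal F$ be optimal. Then $m\in\mathscr N(x)$ and $E(f_i)=[\sigma_i,\sigma_i+x/m]$. The closed subset $E_i(f_i)$ of this interval has full measure, so it is the whole interval.

Choose $\eta'>0$ with $2m\eta'\le\min(\eta,1,x/m)$, and so small that $q^K_{f_i}>0$ on
\[
\tilde E_i=[\sigma_i-\eta',\sigma_i+x/m+\eta'].
\]
Put $\hat C_i=C_i+[-3K,3K]$. All $(g_i)$ in some open neighbourhood of $(f_i)$ satisfy
\begin{equation}\label{nbhd}
q^K_{g_i}>0\text{ on }\tilde E_i,\qquad q^K_{g_i}<1\text{ on }\hat C_i\setminus\tilde E_i.
\end{equation}
Suppose that $Y$ lies in this neighbourhood. Then $S_i\subset\tilde E_i$, so $a_i+S_i$ lies in one busy period. For large $u$ these busy periods are distinct, because of the zeros of $q_X$ noted above. Since $\sum_i|S_i|>x$,
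\begin{equation}\label{Si}
x/m-2(m-1)\eta'<|S_i|\le\operatorname{diam}S_i\le x/m+2\eta'.
\end{equation}
Thus $\mathcal G_u(\eta)$ occurs once $u$ exceeds a bound that does not depend on $(f_i)$.

Let $\mathcal U$ be the union of these neighbourhoods over all optimal families in $\mathcal F$. On the event considered, $Y\in\mathcal F\setminus\mathcal U$ for large $u$. This closed set contains no optimal family, so the infimum of the rate function over it exceeds $\Lambda$. Hence $\mathcal B_u$ is negligible, and the theorem is proved. \hfill$\Box$

\subsection{Proof of Theorem \ref{TH2}}
We decompose $\mathcal A_u$, up to negligible events, into translates of one local event. The probability of that event for independent inputs is unknown, but it cancels in the conditional law.

Keep the notation of Section \ref{ss1}, with $K>s_\ell+\ell+4$. Put $f_*=\theta_{s_\ell}\varphi_\ell$, so that $E(f_*)=[0,\ell]$. Fix $\epsilon\in(0,1)$ and $L=J(x)+1$, and take $\delta$ and $D>4K$ from Lemma \ref{Lapp} in the Appendix.

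For $g\in C[-2K,2K]$ let $S(g)=\{t\in[-K,K]:q_g^K(t)>1\}$. Let $\mathcal W$ be the set of $(g_i)\in C[-2K,2K]^n$ such that
\begin{enumerate}
\item[(W1)] for each $i$ there is $|a|\le2$ with $\sup_{[-2K,2K]}|g_i-\theta_af_*|<\delta$;
\item[(W2)] each $S(g_i)$ is nonempty and $\inf S(g_i)\in[0,1)$;
\item[(W3)] $\sum_i|S(g_i)|>x$.
\end{enumerate}
Let $\mathcal K$ be the set of integer vectors $\kk\in[-2,N]^n$ with $k_{i+1}-k_i\ge D$, and let $\mathcal K^\circ=\mathcal K\cap[K,N-K]^n$. Put $\mathcal W_\kk=\{(\theta_{k_i}X)_{i\le n}\in\mathcal W\}$.

\step{Covering} We claim that
\begin{equation}\label{cover}
\mathcal A_u\setminus\bigcup_{\kk\in\mathcal K}\Big(\mathcal W_\kk\cap\big\{n_u=n,\ \max_i|\tau_i/u-k_i|\le2\big\}\Big)\quad\text{is negligible}.
\end{equation}
Apply the concentration step to this event. By Lemma \ref{Lopt}, an optimal family now has $m=n$ and $f_i=\theta_{-\sigma_i}f_*$. Shrink its neighbourhood so that, besides \eqref{nbhd}, $|g_i-f_i|<\delta/2$ on $\hat C_i$. If $Y$ lies in this neighbourhood, put
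\[
\iota_i=\inf\{t\in\tilde E_i:q^K_{Y_i}(t)>1\},\qquad k_i=\lfloor a_i+\iota_i\rfloor.
\]
By \eqref{Si}, $\sigma_i-\eta'\le\iota_i\le\inf S_i\le\sigma_i+(2n-1)\eta'$. Hence $|k_i-a_i-\sigma_i|\le2$ and $0\le\tau_i/u-k_i\le2$. So (W1) holds. Properties (W2) and (W3) follow from \eqref{nbhd} and $\sum_i|S_i|>x$, and $\kk\in\mathcal K$ for large $u$. As before, this proves \eqref{cover}.

\step{Disjointness} If $\kk\in\mathcal K^\circ$, then $\mathcal W_\kk\subset\mathcal A_u$ by (W3). Suppose that $\mathcal W_\kk\cap\mathcal W_{\kk'}$ occurs for distinct $\kk,\kk'\in\mathcal K^\circ$. By (W2), any two distinct integers among the $k_i$ and $k'_j$ are more than $K$ apart. So $q_X>1$ at $n+1$ points of $[0,N]$ that are at least $K>\ell+1$ apart. This is impossible on $\mathcal G_u(1)$. Since $|\mathcal K|=e^{o(\lambda)}$, Theorem \ref{TH1} gives
\begin{equation}\label{disj}
\sum_{\kk\in\mathcal K^\circ}\pk{\mathcal W_\kk}\le\pk{\mathcal A_u}+|\mathcal K|\,\pk{\mathcal A_u\setminus\mathcal G_u(1)}=(1+o(1))\pk{\mathcal A_u}.
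\end{equation}

\step{Passage to the limit} Let $p_u$ be the probability that $n$ independent copies of $X$ form an element of $\mathcal W$. By \eqref{cover}, Theorem \ref{TH1} and the upper bound in Lemma \ref{Lapp}, $p_u\ge e^{-\lambda(J(x)+o(1))}$. So $e^{-L\lambda}=o(p_u)$. Also $|\mathcal K|e^{-L\lambda}=o(\pk{\mathcal A_u})$. By homogeneity,
\[
\mathcal C\lambda\,\mathcal E(\kk)=\vartheta_u\,\mathcal E(\kk/N),\qquad\vartheta_u=\mathcal C\big(u^2/T(u)\big)^\beta.
\]
Let $F\subset\Sigma_n$ be closed, and let $\mathcal K_F$ consist of those $\kk\in\mathcal K$ for which $\kk/N$ is within $2/N$ of $F$ in the maximum norm. Lemma \ref{Lapp}, \eqref{cover} and \eqref{disj} yield
\begin{equation}\label{ratio}
\pk{\frac{(\tau_1,\dots,\tau_n)}{T(u)}\in F\,\Big|\,\mathcal A_u}\le(1+o(1))\frac{\sum_{\kk\in\mathcal K_F}e^{-(1-\epsilon)\vartheta_u\mathcal E(\kk/N)}}{\sum_{\kk\in\mathcal K^\circ}e^{-(1+\epsilon)\vartheta_u\mathcal E(\kk/N)}}+o(1).
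\end{equation}

If $\mathscr T>0$, then $\vartheta_u\to\vartheta=\mathcal C\mathscr T^{-\beta}\in[0,\infty)$. Divide both sums by $N^n$. By bounded convergence, and because $F$ is closed, the upper limit of \eqref{ratio} is at most
\[
\int_Fe^{-(1-\epsilon)\vartheta\mathcal E(\mathbf t)}d\mathbf t\Big/\int_{\Sigma_n}e^{-(1+\epsilon)\vartheta\mathcal E(\mathbf t)}d\mathbf t.
\]
Letting $\epsilon\downarrow0$, we obtain (ii) and (iii) from the portmanteau theorem.

If $\mathscr T=0$, then $\vartheta_u\to\infty$. Let $\mathbf t^*\notin F$. There is $b>0$, depending only on $F$, such that $\mathcal E(\kk/N)\ge\mathcal E(\mathbf t^*)+2b$ on $\mathcal K_F$ for large $u$. On the other hand, at least a fixed positive multiple of $N^n$ vectors in $\mathcal K^\circ$ satisfy $\mathcal E(\kk/N)\le\mathcal E(\mathbf t^*)+b$. For $\epsilon$ small enough, \eqref{ratio} therefore tends to zero. This proves (i). \hfill$\Box$

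\section{Appendix}

We compare distant blocks of one fBm with independent blocks. Let $H<1/2$, and let $n$, $\ell$, $K$, $f_*$, $X$, $\lambda$ and $\mathcal C$ be as in the proof of Theorem \ref{TH2}.

\begin{lem}\label{Lapp}
For all $L>0$ and $\epsilon\in(0,1)$ there are $\delta>0$ and $D>4K$ with the following property. Let $\mathcal W\subset C[-2K,2K]^n$ be a Borel set whose elements satisfy {\rm (W1)}, and let $p_u$ be its probability under $n$ independent copies of $X$. Then for all large $u$ and all $\kk$ with $k_{i+1}-k_i\ge D$,
\[
(p_u-e^{-L\lambda})\,e^{-(1+\epsilon)\mathcal C\lambda\mathcal E(\kk)}\le\pk{(\theta_{k_i}X)_{i\le n}\in\mathcal W}\le p_u\,e^{-(1-\epsilon)\mathcal C\lambda\mathcal E(\kk)}+e^{-L\lambda}.
\]
\end{lem}

\begin{proof}
Let $\omega=(\omega_i)$ be the coordinate process on $C[-2K,2K]^n$. Let $P_\kk$ be the law of $(\theta_{k_i}B_H)$, and $P_\infty$ that of $n$ independent fBm's. Let $\mathbb G$ be the closed linear span of the $\omega_i(t)$ in $L^2(P_\infty)$. We write $\mathcal E=\mathcal E(\kk)$ and $\|\cdot\|_1$ for the trace norm. Constants $C$ depend only on $H,K,n$.

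\step{The density} Apply (H1) to monomials multiplied by a fixed cutoff. For each integer $p\ge0$ we obtain $\zeta_{i,p}\in\mathbb G$, depending only on $\omega_i$, with
\[
\langle\zeta_{i,p},\omega_i(t)\rangle_{\mathbb G}=\frac{t^{p+1}}{p+1}\quad(|t|\le2K),\qquad\|\zeta_{i,p}\|_{\mathbb G}\le C^{p+1}.
\]
Put $\zeta_i=\zeta_{i,0}$. Let $i<j$ and $d=k_j-k_i$. For large $D$, expanding $(d+w-v)^{-\beta}$ in \eqref{cov} gives
\[
\operatorname{Cov}_{P_\kk}(\omega_i(s),\omega_j(t))=-H(1-2H)\sum_{p,l\ge0}\frac{c_{pl}}{d^{\beta+p+l}}\,\frac{s^{p+1}}{p+1}\,\frac{t^{l+1}}{l+1},
\]
where $c_{00}=1$ and $|c_{pl}|\le4^{p+l}$. So the covariance form of $P_\kk$ on $\mathbb G$ is $\mathrm{Id}+\Gamma$, where $\Gamma=\Gamma_0+\Gamma_1$ is self-adjoint and
\[
\Gamma_0=-H(1-2H)\sum_{i\ne j}|k_i-k_j|^{-\beta}\,\zeta_i\otimes\zeta_j,\qquad\|\Gamma_1\|_1\le C\mathcal E/D.
\]
Since $\beta>1$, we have $\mathcal E\le C/D$. Thus $\|\Gamma\|_1\le C\mathcal E\le1/2$ for large $D$.

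For a self-adjoint trace class operator $S=\sum_ps_p\,\xi_p\otimes\xi_p$, with $(\xi_p)$ orthonormal in $\mathbb G$, put $\mathcal Q[S]=\sum_ps_p\xi_p^2$. This random variable is linear in $S$. Diagonalising $\Gamma$ shows that $P_\kk$ is equivalent to $P_\infty$, with density
\[
\det(\mathrm{Id}+\Gamma)^{-1/2}\exp\left(\tfrac12\mathcal Q[\Gamma(\mathrm{Id}+\Gamma)^{-1}]\right);
\]
see \cite[Sec.~6.4]{Bog}. With $S=\Gamma_1-\Gamma^2(\mathrm{Id}+\Gamma)^{-1}$ we have $\|S\|_1\le C\mathcal E/D$ and
\begin{equation}\label{dens}
\left|\ln\frac{dP_\kk}{dP_\infty}+H(1-2H)\sum_{i<j}\frac{\zeta_i\zeta_j}{(k_j-k_i)^\beta}\right|\le\tfrac12|\mathcal Q[S]|+C\mathcal E.
\end{equation}

\step{The remainder} Fix $\eta>0$. Under either measure, unit vectors of $\mathbb G$ are centred Gaussian variables with variance at most $2$. By Jensen's inequality, $\exp(|\mathcal Q[S]|/(8\|S\|_1))$ has mean at most $\sqrt2$. So the event $|\mathcal Q[S]|>\eta\lambda\mathcal E$ has probability at most $\sqrt2\,e^{-\eta D\lambda/C}$ under both measures.

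\step{The main term} Let $|a|\le2$ and $a'=s_\ell+a$. By \eqref{phi}, $\theta_af_*(t)=\langle\xi_{i,a},\omega_i(t)\rangle_{\mathbb G}$ for $|t|\le2K$, where
\[
\xi_{i,a}=w_\ell\int\big(\omega_i(v-a')-\omega_i(-a')\big)\nu_\ell(dv).
\]
We have $\|\xi_{i,a}\|_{\mathbb G}=\|f_*\|$. By \eqref{phi}, \eqref{gamma} and \eqref{const},
\[
\langle\zeta_i,\xi_{i,a}\rangle_{\mathbb G}=w_\ell r_\ell=(\alpha+\gamma(\ell))I(\ell)/c=\kappa.
\]
Given $\eta_1>0$, write $\zeta_i=\pi(\omega_i)+\zeta_i'$, where $\pi$ is a finite linear combination of point evaluations and $\|\zeta_i'\|_{\mathbb G}\le\eta_1$. Then $|\pi(\theta_af_*)-\kappa|\le\eta_1\|f_*\|$. Under both measures, the event $|\zeta_i'|>\eta\sqrt\lambda$ has probability at most $2e^{-\lambda\eta^2/(4\eta_1^2)}$.

Choose $\eta_1$ with $\eta_1\|f_*\|\le\eta$ and $\eta^2/(4\eta_1^2)>L$. Then choose $\delta$ so that $|\pi(g)|\le\eta$ whenever $\sup|g|\le\delta$. Finally choose $D$ so large that $\eta D/C>L$. For large $u$, the exceptional events above have total probability at most $e^{-L\lambda}$ under both measures.

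Outside them, $\lambda^{-1/2}\omega\in\mathcal W$ implies $|\lambda^{-1/2}\zeta_i-\kappa|\le3\eta$ for all $i$. If $\eta$ is small enough in terms of $\epsilon$, $H$ and $\kappa$, then \eqref{dens} gives, for large $u$,
\[
\left|\ln\frac{dP_\kk}{dP_\infty}+\mathcal C\lambda\mathcal E\right|\le\epsilon\,\mathcal C\lambda\mathcal E
\]
on this set. Integrating with respect to $P_\infty$ proves both bounds.
\end{proof}

\end{document}
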